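\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\I}{\mathrm{i}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{thm*}{Theorem}

\title{Subtour Elimination Constraints Imply Twisted Matrix-Tree and Eigenvalue Constraints for the Asymmetric TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutekunst and Williamson \cite{GW} show that the subtour elimination linear program implies a semidefinite constraint based on the matrix-tree theorem. That constraint ignores the direction in which a tour is traveled. We ask whether the linear program also implies spectral constraints that see direction. We show that every feasible solution $B$ to the asymmetric subtour LP on $n$ cities satisfies $\det(2I-e^{\I\theta}B-e^{-\I\theta}B^T)\geq 2-2\cos n\theta$ for every $\theta$. Every tour gives equality, and the matrix-tree constraint is the limit $\theta\to0$. We also show that the numerical range of $B$ lies within $\pi^2/n^3$ of the regular polygon spanned by the $n$th roots of unity and that, for all large $n$, every eigenvalue of $B$ lies in this polygon.
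\end{abstract}

\section{Introduction and the Twisted Matrix-Tree Theorem}

All tours of $n$ cities have the same spectrum, and this makes spectral graph theory a source of constraints for the Traveling Salesman Problem (TSP). Cvetkovi\'c, \v{C}angalovi\'c, and Kova\v{c}evi\'c-Vuj\v{c}i\'c \cite{CCK} build a semidefinite program (SDP) from the algebraic connectivity of the cycle, and de Klerk, Pasechnik, and Sotirov \cite{KPS} add a constraint based on its number of spanning trees. The subtour elimination linear program implies both: the first by Goemans and Rendl \cite{GR}, and the second by Gutekunst and Williamson \cite{GW}.

In the asymmetric TSP, a tour is a cyclic permutation matrix $B$, and its eigenvalues are the $n$th roots of unity. The two constraints above depend only on $B+B^T$. To retain the directions of the arcs, fix an angle $\theta$ and consider the Hermitian matrix
$$H_\theta=e^{\I\theta}B+e^{-\I\theta}B^T.$$
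For doubly stochastic $B$, the matrix $2I-H_\theta$ is a \textbf{twisted} (or magnetic) \textbf{Laplacian}. It has its own matrix-tree theorem, due to Forman \cite{Fo} (see also Kenyon \cite{Ke}):
$$\det(2I-H_\theta)=\sum_U\ \prod_{(u,v)\in U}b_{uv}\prod_{\text{cycles }C\subseteq U}\bigl(2-2\cos(s(C)\theta)\bigr).$$
Here $U$ runs over the spanning sets of arcs in which, ignoring directions, each component has exactly one cycle, and $s(C)$ is the number of forward arcs of $C$ minus the number of backward arcs. For a tour the sum is $2-2\cos n\theta$. Each $\theta$ therefore gives a valid SDP constraint, and we show that the subtour LP implies them all.

\begin{thm}\label{thm:det}
Let $n\geq3$ and let $B$ be feasible for the asymmetric subtour LP \eqref{eq:LP}. Then for every real $\theta$,
$$\det(2I-H_\theta)\geq 2-2\cos n\theta .$$
\end{thm}

Dividing by $\theta^2$ and letting $\theta\to0$ gives the theorem of \cite{GW}; see Section \ref{sec:bg}. Our proof also bounds the extreme eigenvalues. Let $\Phi=\dist(n\theta,2\pi\Z)\in[0,\pi]$, so that a tour has $\lambda_{\max}(H_\theta)=2\cos(\Phi/n)$. Let $\Pi_n$ be the convex hull of the $n$th roots of unity.

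\begin{thm}\label{thm:lmi}
Let $n\geq3$ and let $B$ be feasible for \eqref{eq:LP}. Then for every real $\theta$,
$$H_\theta\preceq 2\cos\Bigl(\frac{\Phi}{n+1}\Bigr)I.$$
One can replace $n+1$ by $n$ if $\Phi\leq\pi/2$, if $\theta\equiv\pi$, or if $\theta\equiv\pm\pi/n \pmod{2\pi}$. In particular, the numerical range $\{z^*Bz:\|z\|=1\}$ lies within distance $\pi^2/n^3$ of $\Pi_n$.
\end{thm}

For the eigenvalues of $B$ itself we can remove the error term.

\begin{thm}\label{thm:poly}
There is an $n_0$ such that, for $n\geq n_0$, every eigenvalue of every feasible solution to \eqref{eq:LP} lies in $\Pi_n$.
\end{thm}

Without subtour elimination, locating these eigenvalues is the problem of Perfect and Mirsky \cite{PM}. Verbeken and Ginis \cite{VG} recently proved that for $n\geq450$ the eigenvalues of doubly stochastic matrices fill out $\Pi_1\cup\dots\cup\Pi_n$. Theorem \ref{thm:poly} says that eliminating subtours eliminates everything outside the last polygon. It does not follow from their theorem, although the proofs share two devices: sorting an eigenvector by modulus, and multiplying phase quotients along a permutation. The closest general tool to Theorem \ref{thm:lmi} is the magnetic Cheeger inequality of Lange, Liu, Peyerimhoff, and Post \cite{LLPP}. It gives the order $\Phi^2/n^2$ for the least eigenvalue of $2I-H_\theta$, but not the constant.

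Section \ref{sec:bg} sets up the relaxation and the constraints. Section \ref{sec:det} compares a fractional solution with one particular tour and proves Theorem \ref{thm:det}. Section \ref{sec:eig} uses the same comparison for Theorems \ref{thm:lmi} and \ref{thm:poly}.

\section{Preliminaries}\label{sec:bg}

Let $V=[n]=\{1,\dots,n\}$ with $n\geq3$. For a matrix $B=(b_{uv})$ and $S,S'\subseteq V$, write $b(S,S')=\sum_{u\in S,v\in S'}b_{uv}$. The \textbf{asymmetric subtour LP} minimizes a linear cost subject to
\begin{equation}\label{eq:LP}
\begin{array}{ll}
b(\{v\},V)=b(V,\{v\})=1, & v\in V,\\
b(S,V\setminus S)\geq1, & \emptyset\neq S\subsetneq V,\\
b_{uv}\geq0,\quad b_{vv}=0, & u,v\in V.
\end{array}
\end{equation}
The first line implies $b(S,V\setminus S)=b(V\setminus S,S)$. Throughout, $X=B+B^T$ and $x_{\{u,v\}}=b_{uv}+b_{vu}$. With $\delta(S)$ denoting the edges that have exactly one end in $S$, we have $x(\delta(v))=2$ and $x(\delta(S))\geq2$. Taking $|S|=2$ gives $x_f\leq1$ for each edge $f$. Thus $x$ is feasible for the symmetric subtour LP. Conversely, every symmetric solution arises in this way, from $B=X/2$.

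Let $\tau(x)=\sum_T\prod_{f\in T}x_f$, summed over spanning trees, and let $M_{-1}$ be $M$ without its first row and column. By Kirchhoff's theorem $\tau(x)=\det((2I-X)_{-1})$, and the nonzero eigenvalues of $2I-X$ have product $n\tau(x)$. The all-ones vector is an eigenvector of $2I-H_\theta$ with eigenvalue $2-2\cos\theta$. Hence $\det(2I-H_\theta)/\theta^2\to n\tau(x)$ as $\theta\to0$, and in this limit Theorem \ref{thm:det} reads $\tau(x)\geq n$.

For $z\in\mathbb C^n$, define the \textbf{energy}
$$\En(z)=z^*(2I-H_\theta)z=\sum_{u,v}b_{uv}|z_u-e^{\I\theta}z_v|^2\geq0.$$
Write $z_v=r_ve^{\I\alpha_v}$ with $r_v\geq0$, and call $\varepsilon_{uv}=\dist(\theta+\alpha_v-\alpha_u,2\pi\Z)$ the \textbf{error} of the arc $(u,v)$. Then
\begin{equation}\label{eq:polar}
\En(z)=2\|z\|^2-2\sum_{u,v}b_{uv}r_ur_v\cos\varepsilon_{uv}.
\end{equation}
For any permutation $\sigma$, the numbers $\theta+\alpha_{\sigma(u)}-\alpha_u$ add up to $n\theta$, so $\sum_u\varepsilon_{u\sigma(u)}\geq\Phi$. By Birkhoff's theorem $B$ is an average of permutation matrices, and therefore
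\begin{equation}\label{eq:angle}
\sum_{u,v}b_{uv}\min(\varepsilon_{uv},\Phi)\geq\Phi .
\end{equation}

Finally, suppose $w_0,\dots,w_m\in\mathbb C$ satisfy $w_m=e^{\I\Phi}w_0$. Expanding $w$ in the orthogonal sequences $(e^{\I j(\Phi+2\pi l)/m})_j$, $0\leq l<m$, gives
\begin{equation}\label{eq:cycle}
\sum_{j=1}^m|w_j-w_{j-1}|^2\geq\Bigl(2-2\cos\frac{\Phi}{m}\Bigr)\sum_{j=1}^m|w_j|^2 .
\end{equation}

\section{The Twisted Matrix-Tree Constraint}\label{sec:det}

Given $z$, relabel the vertices so that $r_1\leq\dots\leq r_n$. Let $F$ be the tour with edges $\{1,2\}$, $\{n-1,n\}$, and $\{i,i+2\}$ for $1\leq i\leq n-2$. Given angles $\eta_f\geq0$ on the edges of $F$ with sum $\Phi$, put
$$\ell_f^2=r_u^2+r_v^2-2r_ur_v\cos\eta_f\qquad(f=\{u,v\}).$$
We can \textbf{unroll} $F$ from any starting vertex $v_0$. If the tour visits $v_0,v_1,\dots,v_n=v_0$, let $w_j$ have modulus $r_{v_j}$ and argument equal to the sum of the first $j$ angles. This gives a path in the plane with side lengths $\ell_f$ and $w_n=e^{\I\Phi}w_0$.

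The theorem will follow from two propositions. The first says that $B$ has at least the energy of an unrolled tour, apart from a quarter of one edge.

\begin{prop}\label{prop:comp}
Let $B$ be feasible for \eqref{eq:LP} and let $z\in\mathbb C^n$. There are angles $\eta_f\geq0$ with sum $\Phi$ such that
$$\En(z)\geq\sum_{f\in F}\ell_f^2-\tfrac14\ell_{\{1,2\}}^2.$$
The last term can be omitted in each of the following cases:
\begin{enumerate}
\item[(a)] $\Phi\leq\pi/2$;
\item[(b)] $\theta\equiv\pi$, $n$ is odd, and $z$ is real;
\item[(c)] $r_1=0$, or $r_1r_2\geq\sqrt2\,\pi\|z\|^2/n^2$.
\end{enumerate}
\end{prop}

The second says that fractional extreme points have enough spanning trees to pay for that quarter.

\begin{prop}\label{prop:gap}
If $B$ is an extreme point of \eqref{eq:LP} and is not a tour, then $\tau(x)\geq n+\frac13$.
\end{prop}

To prove Proposition \ref{prop:comp}, we move the condition \eqref{eq:angle} into the objective with a Lagrange multiplier. The resulting costs are of a type for which Supnick \cite{Su} showed that $F$ is an optimal tour. We need the version of his theorem for fractional tours, which may well be known. Its proof uses the cuts of a sorted order, as in Lov\'asz and Simonovits \cite{LS}.

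\begin{lm}\label{lm:supnick}
Let $K$ be a symmetric function on $[n]^2$ such that
$$D_{ij}:=K(i+1,j+1)-K(i+1,j)-K(i,j+1)+K(i,j)\geq0\qquad(1\leq i,j<n).$$
Then $\sum_{u,v}b_{uv}K(u,v)\leq\sum_{\{u,v\}\in F}K(u,v)$.
\end{lm}

\begin{proof}
For $u<v$ we have $2K(u,v)=K(u,u)+K(v,v)-\sum_{u\leq i,j<v}D_{ij}$. Hence
$$\sum_{u,v}b_{uv}K(u,v)=\sum_uK(u,u)-\tfrac12\sum_{i,j}A_{ij}D_{ij},$$
where $A_{ij}$ is the $x$-weight of the edges $\{u,v\}$ with $u\leq i,j<v$. Now $A_{ii}=x(\delta([i]))\geq2$. The degree constraint at $i+1$ gives $2A_{i,i+1}=A_{ii}+A_{i+1,i+1}-2\geq2$. All other $A_{ij}$ are nonnegative. The tour $F$ meets each of these lower bounds with equality.
\end{proof}

The lemma applies to $K(u,v)=r_ur_v$. When $r_1>0$, it also applies to $K(u,v)=g(r_ur_v)$ for any $g$ such that $t\mapsto g(e^t)$ is convex.

\begin{proof}[Proof (of Proposition \ref{prop:comp})]
Write $p_f=r_ur_v$ for $f=\{u,v\}$, and let $p=r_1r_2$ be the least of these products. Note that $2\|z\|^2=\sum_{\{u,v\}\in F}(r_u^2+r_v^2)$.

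Suppose $r_1=0$. Then \eqref{eq:polar} and Lemma \ref{lm:supnick} give $\En(z)\geq\sum_{\{u,v\}\in F}(r_u-r_v)^2$, and we put the whole angle $\Phi$ on $\{1,2\}$ at no cost. In case (b), every error is $0$ or $\pi$, and by \eqref{eq:angle} the arcs with error $\pi$ have weight at least $1$. Thus $\sum b_{uv}r_ur_v\cos\varepsilon_{uv}\leq\sum_{f\in F}p_f-2p$, and we again put the whole angle on $\{1,2\}$.

Now assume $r_1>0$. For $J\geq0$ and $q>0$, let
$$g_J(q)=\max_{0\leq\varepsilon\leq\pi/2}(q\cos\varepsilon+J\varepsilon).$$
As a maximum of convex functions, $g_J(e^t)$ is convex in $t$. For $J\leq q$ the maximizer is $\arcsin(J/q)$. For $J\leq q/\sqrt2$, the maximum does not grow if $\varepsilon$ ranges over $[0,\pi]$. Indeed, the only other candidate is $\varepsilon=\pi$, and it does worse than $\varepsilon=\pi/4$ because $\frac{3\pi}{4\sqrt2}<1+\frac1{\sqrt2}$.

For $0\leq J\leq p$, put $\eta_f(J)=\arcsin(J/p_f)$ and $\Psi(J)=\sum_{f\in F}\eta_f(J)$. Let $\ell_f(J)$ be the corresponding lengths. If $J\leq p/\sqrt2$, then \eqref{eq:angle} and Lemma \ref{lm:supnick} give
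$$\sum b_{uv}r_ur_v\cos\varepsilon_{uv}\leq\sum b_{uv}\,g_J(r_ur_v)-J\Phi\leq\sum_{f\in F}p_f\cos\eta_f(J)-J(\Phi-\Psi(J)).$$
By \eqref{eq:polar}, this means that
\begin{equation}\label{eq:lagr}
\En(z)\geq\sum_{f\in F}\ell_f(J)^2+2J(\Phi-\Psi(J)).
\end{equation}

In case (a), we first replace each error by $\min(\varepsilon_{uv},\Phi)\leq\pi/2$, which does not decrease its cosine. Then \eqref{eq:lagr} holds for all $J\leq p$. Since $\Psi(0)=0$ and $\Psi(p)\geq\pi/2$, we can choose $J$ with $\Psi(J)=\Phi$.

In general we can do the same whenever $\Psi(p/\sqrt2)\geq\Phi$. This covers the rest of case (c): since $\sum_{f\in F}p_f\leq\|z\|^2$,
$$\Psi(p/\sqrt2)\geq\frac p{\sqrt2}\sum_{f\in F}\frac1{p_f}\geq\frac{pn^2}{\sqrt2\|z\|^2}.$$

Otherwise take $J=p/\sqrt2$ and $t=\Phi-\Psi(J)\in(0,3\pi/4]$. Give $\{1,2\}$ the angle $\pi/4+t$ and every other edge the angle $\eta_f(J)$. By \eqref{eq:lagr}, it remains to show that
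$$r_1^2+r_2^2-\sqrt2\,p(1-t)\geq\tfrac34\bigl(r_1^2+r_2^2-2p\cos(\pi/4+t)\bigr).$$
As $r_1^2+r_2^2\geq2p$, it suffices that $\varphi(t)=\frac12-\sqrt2(1-t)+\frac32\cos(\pi/4+t)$ be nonnegative. We have $\varphi(0)>0.14$ and $\varphi'>-0.09$. Moreover $\varphi'>0$ unless $\pi/4+t\in[\pi/3,2\pi/3]$. So $\varphi>0.14-0.09\,\pi/3>0$ on $[0,3\pi/4]$.
\end{proof}

For Proposition \ref{prop:gap}, we keep track of the slack in the bound of Ok and Thomassen \cite{OT} that underlies \cite{GW}. The induction on contractions follows theirs.

\begin{lm}\label{lm:trees}
Let $x\geq0$ be edge weights on $m\geq2$ vertices with every cut at least $2$, and let the total weight be $m+s$. Then $s\geq0$ and $\tau(x)\geq m(1+s/3)$. If $m\geq3$ and $s=0$, then $\tau(x)\geq m+\frac13\sum_fx_f(1-x_f)$.
\end{lm}

\begin{proof}
Write the degree of $u$ as $2+2s_u$. Then $s_u\geq0$ and $\sum_us_u=s$. For $m=2$ we have $\tau(x)=2+s$, so let $m\geq3$.

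Contracting an edge $f$ and adding parallel weights gives weights $x/f$ on $m-1$ vertices. Every cut is still at least $2$, and the total weight is $(m-1)+(s+1-x_f)$. In particular $x_f\leq s+1$. Each spanning tree has $m-1$ edges, so $(m-1)\tau(x)=\sum_fx_f\tau(x/f)$. By induction,
$$\tau(x)\geq m+s+\tfrac13\sum_fx_f(s+1-x_f)=m+s+\tfrac13\Bigl((m+s)s-\sum_fx_f(x_f-1)\Bigr).$$
This gives the last assertion. For the other, it suffices to show that $\sum_fx_f(x_f-1)\leq s^2+3s$.

The cut around $\{u,v\}$ gives $x_{\{u,v\}}-1\leq s_u+s_v$. So the sum is at most $\sum_us_u(2+2s_u)\leq2s+2s^2$, which is enough if $s\leq1$.

If $s>1$, consider the edges with $x_f>1$, and suppose they divide the $m$ vertices into $c$ components. There are at least $m-c$ such edges, and the weight between components is at least $c-1$. Hence $\sum_f\max(x_f-1,0)\leq(m+s)-(c-1)-(m-c)=s+1$. Our sum is then at most $(s+1)^2\leq s^2+3s$.
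\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:gap})]
By Lemma \ref{lm:trees}, it suffices to show that an extreme point with $\sum_fx_f(1-x_f)<1$ is a tour.

A 1-tree is a spanning tree on $V\setminus\{1\}$ together with two edges at vertex $1$. Held and Karp \cite{HK} show that every feasible solution of the symmetric subtour LP is a convex combination of 1-trees. So some 1-tree $T$ has $\sum_{f\in T}(1-x_f)<1$. Since $T$ has $n$ edges, the weight outside $T$ is less than $1$. A leaf of $T$ would meet weight at least $1$ outside $T$. Thus $T$ has no leaves and is a Hamiltonian cycle, say $1,2,\dots,n$.

We claim that $B$ is positive on all arcs of one of the two orientations of $T$. If not, then $b_{i,i+1}=b_{j+1,j}=0$ for some $i,j$ (indices mod $n$), and $i\neq j$ because $x$ is positive on $T$. The cyclic interval $\{i+1,\dots,j\}$ is then entered only by arcs outside $T$. These have weight less than $1$, a contradiction.

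Let $P$ be the matrix of this orientation. If $P$ leaves a set $S$ more than once, then $\delta(S)$ contains four edges of $T$. In that case $x(\delta(S))>3$, and the constraint for $S$ is slack at $B$. It follows that $(B-tP)/(1-t)$ is feasible for small $t>0$. Since $B$ is extreme, $B=P$.
\end{proof}

We can now prove the main theorem.

\begin{thm*}[Theorem \ref{thm:det}, restated]
If $B$ is feasible for \eqref{eq:LP}, then $2I-H_\theta\succeq0$ and $\det(2I-H_\theta)\geq2-2\cos n\theta$ for all $\theta$. Equality holds when $B$ is a tour.
\end{thm*}

\begin{proof}
We have already seen that $\En\geq0$. For a tour, the determinant is $\prod_{j=0}^{n-1}|1-e^{\I(\theta+2\pi j/n)}|^2=|1-e^{\I n\theta}|^2$. By Minkowski's inequality, $\det^{1/n}$ is concave on positive semidefinite Hermitian matrices. So it suffices to treat an extreme point $B$ that is not a tour.

The support of $x$ is connected, so $X_{-1}$ has spectral radius less than $2$. Also $|H_\theta|\leq X$ entrywise. Thus $(2I-H_\theta)_{-1}$ is positive definite. Comparing terms in the series $\log\det(I-M)=-\sum_{j\geq1}\operatorname{tr}(M^j)/j$, and then using Proposition \ref{prop:gap}, we get
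$$\det\bigl((2I-H_\theta)_{-1}\bigr)\geq\det\bigl((2I-X)_{-1}\bigr)=\tau(x)\geq n+\tfrac13 .$$
The Schur complement formula says that
$$\det(2I-H_\theta)=\det\bigl((2I-H_\theta)_{-1}\bigr)\cdot\min\{\En(z):z_1=1\}.$$
Apply Proposition \ref{prop:comp} to a minimizer, and unroll $F$ from the vertex whose entry was fixed at $1$. The path joins $1$ to $e^{\I\Phi}$, so $\sum_f\ell_f\geq|1-e^{\I\Phi}|$. By Cauchy--Schwarz,
$$\En(z)\geq\frac{(\sum_f\ell_f)^2}{(n-1)+\frac43}\geq\frac{2-2\cos n\theta}{n+\frac13}.$$
Multiplying the two bounds completes the proof.
\end{proof}

\begin{rem}
The proof uses the phases only through their sum. It therefore gives the more general inequality $\det(2I-DB-(DB)^*)\geq|1-\det D|^2$ for every diagonal unitary matrix $D$.
\end{rem}

\section{The Eigenvalue Constraints}\label{sec:eig}

\begin{proof}[Proof (of Theorem \ref{thm:lmi})]
Unroll the tour given by Proposition \ref{prop:comp}, and add a point at the middle of the side $\{1,2\}$. This replaces $\ell_{\{1,2\}}^2$ by $\frac12\ell_{\{1,2\}}^2$. Inequality \eqref{eq:cycle} with $m=n+1$ now gives the first claim.

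In cases (a)--(c) of the proposition no point needs to be added, and we obtain
\begin{equation}\label{eq:exact}
\En(z)\geq\bigl(2-2\cos(\Phi/n)\bigr)\|z\|^2 .
\end{equation}
This settles $\Phi\leq\pi/2$. It also settles $\theta\equiv\pi$: either $n$ is even and $\Phi=0$, or $n$ is odd and we test the real matrix $H_\pi$ on real vectors. If $\theta\equiv\pm\pi/n$, the all-ones vector is in the kernel of $2\cos(\pi/n)I-H_\theta$. We may then subtract a constant from $z$ so that some entry vanishes, and use case (c).

Finally, $\max_{\zeta\in\Pi_n}\re(e^{\I\theta}\zeta)=\cos(\Phi/n)$ and $\re(e^{\I\theta}z^*Bz)=\frac12z^*H_\theta z$. The claim about the numerical range follows from $\cos\frac{\Phi}{n+1}-\cos\frac\Phi n\leq\pi^2/n^3$.
\end{proof}

An eigenvector that violates Theorem \ref{thm:poly} must have a small entry, by case (c). We will show that its moduli then follow a sine curve and that $B$ behaves locally like a simple random walk along that curve. Such a walk has short closed cycles, and these restrict $\theta$.

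\begin{proof}[Proof (of Theorem \ref{thm:poly})]
Suppose that there are counterexamples $Bz=\lambda z$ with $n\to\infty$. All asymptotic notation refers to this sequence and is uniform in the vertices. Put $k=\pi/n$. As $\lambda\notin\Pi_n$, there is an odd multiple $\theta$ of $k$ with $\mu:=\re(e^{\I\theta}\lambda)>\cos k$. Then $\Phi=\pi$ and $\theta\not\equiv0$, while Theorem \ref{thm:lmi} gives $\theta\not\equiv\pi$.

Normalize so that $\|z\|^2=n/2$, and sort so that $r_1\leq\dots\leq r_n$. With $\nu_l=2-2\cos lk$, we have
$$0\leq\En(z)=(1-\mu)n<n\nu_1/2\leq\pi k/2 .$$
So \eqref{eq:exact} fails, and case (c) shows that $r_1^2\leq r_1r_2<k/\sqrt2$. Write $\En(z)=R+\sum_u\Theta_u$, where
$$R=\sum_{u,v}b_{uv}(r_u-r_v)^2,\qquad\Theta_u=2\sum_vb_{uv}r_ur_v(1-\cos\varepsilon_{uv}).$$

\emph{Step 1: The moduli follow a sine curve.}
List the numbers $r_v-r_1$ along $F$, in the order $1,2,4,\dots,5,3,1$, as $y_0,\dots,y_n$. Since $y_0=y_n=0$, we can write $y_j=\sum_{l=1}^{n-1}a_l\sin(lkj)$. Since $r_1=o(1)$, we have $\sum_la_l^2=1-o(1)$. By Lemma \ref{lm:supnick},
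$$\frac n2\sum_l\nu_la_l^2=\sum_j(y_j-y_{j-1})^2\leq R\leq\En(z)<\frac n2\nu_1 .$$
For $l\geq2$ we have $\nu_l\geq2\nu_1$, so $\sum_{l\geq2}\nu_la_l^2=o(k^2)$ and $a_1^2=1-o(1)$. Also $a_1\geq0$ because $y\geq0$. It follows that $R=\pi k/2+o(k)$, and hence $\sum_u\Theta_u=o(k)$.

Moreover, the increments of $y_j-\sin kj$ have sum of squares $o(k)$. By Cauchy--Schwarz, $y_j=\sin kj+o(1)$. In terms of the sorted order, with $h_i=k\cos(ki/2)$,
\begin{equation}\label{eq:sine}
r_i=\sin(ki/2)+o(1),\qquad\sum_{i\leq n-2}(r_{i+2}-r_i-h_i)^2=o(k).
\end{equation}

\emph{Step 2: Most arcs leaving $u$ change the modulus by about $h_u$.}
Let $\gamma_i=r_{i+1}-r_i$ and $c_i=x(\delta([i]))\geq2$. We have $\sum_ih_i^2=\pi k/2+o(k)$, and \eqref{eq:sine} gives
$$2\sum_ih_i\gamma_i=\sum_ih_i(r_{i+2}-r_i)+o(k)=\pi k/2+o(k).$$
For $i$ between $u$ and $v$, \eqref{eq:sine} also gives $|h_i-h_u|^2\leq|h_i^2-h_u^2|\leq k^2(2|r_u-r_v|+o(1))$. Write $|r_u-r_v|$ as a sum of gaps $\gamma_i$ and apply Cauchy--Schwarz. Since $\sum b_{uv}|r_u-r_v|\leq\sqrt{nR}=O(1)$, we get
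$$\Bigl|\sum_{u,v}b_{uv}h_u|r_u-r_v|-\sum_ic_ih_i\gamma_i\Bigr|\leq k\sqrt R\,\sqrt{o(n)}=o(k).$$
Expanding the square now yields
\begin{equation}\label{eq:slack}
\sum_{u,v}b_{uv}(|r_u-r_v|-h_u)^2+2\sum_i(c_i-2)h_i\gamma_i=R+\sum_ih_i^2-4\sum_ih_i\gamma_i+o(k)=o(k).
\end{equation}

\emph{Step 3: A window in which $B$ is a random walk.}
Each of the nonnegative quantities
$$\Theta_u,\qquad(r_{u+2}-r_u-h_u)^2,\qquad\sum_vb_{uv}(|r_u-r_v|-h_u)^2,\qquad(c_u-2)h_u\gamma_u$$
has sum $o(k)=o(nk^2)$ over $u$. So there is a window $W=\{m-10,\dots,m+10\}\subseteq[n/3,2n/3]$ on which all four are $o(k^2)$. Put $h=h_m\in[k/2,k]$. On $W$ we have $r_u\geq1/3$ and $r_{u+2}-r_u=h+o(h)$. Consequently:
\begin{quote}
$(*)$ An interval of length $h/2$ contained in $[r_m-3h,r_m+3h]$ contains $r_v$ for at most two vertices $v$, and these lie in $W$.
\end{quote}
The eigenvector equation gives $\sum_vb_{uv}r_v\cos\varepsilon_{uv}=\mu r_u$. Thus for $u\in W$,
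$$\sum_vb_{uv}(r_v-r_u)=\frac{\Theta_u}{2r_u}-(1-\mu)r_u=o(h).$$
Choose $\rho\to0$ with $\sum_vb_{uv}(|r_u-r_v|-h)^2\leq\rho^4h^2$ for all $u\in W$. Say that $(u,v)$ goes \emph{up} if $|r_v-r_u-h|\leq\rho h$, and \emph{down} if $|r_v-r_u+h|\leq\rho h$. The other arcs leaving $u$ have weight at most $\rho^2$, and they contribute $o(h)$ to $\sum_vb_{uv}|r_v-r_u|$. Therefore each $u\in W$ sends weight $\frac12+o(1)$ up and weight $\frac12+o(1)$ down.

\emph{Step 4: $\theta\equiv\pm\pi/2$.}
By $(*)$, we can start at $u_0=m$ and follow arcs of weight at least $1/5$ up, down, up, and down, through vertices $u_1,\dots,u_4\in W$. Since $\Theta_u=o(k^2)$ on $W$, each of these arcs has error $o(k)$. The vertices $u_0,u_2,u_4$ all have modulus $r_m+o(h)$, so by $(*)$ two of them coincide. This gives a closed walk of length $2$ or $4$, and summing around it shows that $\dist(4\theta,2\pi\Z)=o(k)$. But this distance is a multiple of $2k$, so it is zero. As $\theta\not\equiv0,\pi$, we conclude that $\theta\equiv\pm\pi/2$.

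\emph{Step 5: A contradiction from the degree constraints.}
Now $\alpha_{u_2}\equiv\alpha_{u_0}+\pi+o(1)$, so $u_0\neq u_2$. By $(*)$ these two vertices are consecutive, say $a$ and $a+1$. Then $r_{a-2}$ and $r_{a-1}$ both equal $r_m-h+o(h)$. Thus $\gamma_{a-1}=h+o(h)$, and so $c_{a-1}=2+o(1)$.

Hence the set $S=\{a,\dots,n\}$ has outflow and inflow $1+o(1)$. The down arcs from $a$ and $a+1$ account for all but $o(1)$ of the outflow. The up arcs from $a-2$ and $a-1$, which end at $a$ or $a+1$, account for all but $o(1)$ of the inflow. Since $r_v\geq1/3$ on $S$, Cauchy--Schwarz gives
$$\sum_{u,v\in S}b_{uv}\varepsilon_{uv}=O\Bigl(\sqrt{n\textstyle\sum_u\Theta_u}\Bigr)=o(1).$$

For $\psi\in[-\pi/8,\pi/8]$, let $Q$ be the set of angles within $\pi/4$ of $\alpha_a+\psi$. Put
$$S_0=\{v\in S:\alpha_v\in Q\},\qquad S_1=\{v\in S:\alpha_v+\theta\in Q\}.$$
For uniformly random $\psi$ and $u,v\in S$, the probability that exactly one of $u\in S_0$ and $v\in S_1$ holds is $O(\varepsilon_{uv})$. So some $\psi$ satisfies $b(S_0,S)=b(S,S_1)+o(1)$.

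The set $S_0$ contains $a$ but not $a+1$, so $b(S_0,S)=|S_0|-\frac12+o(1)$. The set $S_1$ contains neither, so $b(S,S_1)=|S_1|+o(1)$. Thus the integer $|S_0|-|S_1|$ equals $\frac12+o(1)$, a contradiction.
\end{proof}

\begin{rem}
Goemans and Rendl \cite{GR} show that $X$ has second largest eigenvalue at most $2\cos(2\pi/n)$. An eigenvector of $B$ for $\lambda\neq1$ is orthogonal to the all-ones vector, so $\re\lambda\leq\cos(2\pi/n)$. For $n\geq n_0$, it follows that $\lambda$ lies in the convex hull of the $n$th roots of unity other than $1$. When $n$ is prime, every point of that hull occurs, since for a tour $P$ the matrices $P,P^2,\dots,P^{n-1}$ are tours with a common eigenvector. For large primes $n$ this determines the eigenvalue region of \eqref{eq:LP} exactly.
\end{rem}

\section{Conclusion}

Theorem \ref{thm:det} shows that adding twisted matrix-tree constraints, for any set of angles, does not improve the asymmetric subtour LP. Theorem \ref{thm:lmi} shows the same for the linear matrix inequalities $H_\theta\preceq2\cos(\Phi/n)I$ when $\Phi\leq\pi/2$, and it shows that the remaining ones can be violated by at most $2\pi^2/n^3$. All three theorems apply in particular to $1/d$ times the adjacency matrix of a loopless $d$-regular, $d$-arc-connected digraph.

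Two questions remain. We have not computed $n_0$, and we do not know whether Theorem \ref{thm:poly} holds for all $n\geq3$. We also do not know whether $n+1$ can always be replaced by $n$ in Theorem \ref{thm:lmi}. A positive answer to the second question would settle the first.

\end{document}
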